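# A Short Convergence Proof for the Homogeneous Model of $P_*$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main results on Yoshise's homogeneous model for continuously differentiable $P_*(\kappa)$ complementarity problems. If the problem is solvable or strictly feasible, then the trajectory exists and is bounded, and its limit points yield solutions. The associated algorithm also generates a bounded sequence whose limit points yield solutions, provided that it uses a backtracking-type line search in a neighborhood of the trajectory and its parameters satisfy $\eta+\gamma=1$. We show that this relation is necessary for fixed parameters. The proof eliminates the homogenizing variables in closed form and then uses one estimate.

## 1 Introduction

Homogeneous models let an interior point method start without knowing a feasible point. Andersen and Ye [1] built such a model for monotone complementarity problems (CPs). Yoshise [5, 6] went beyond monotonicity by giving each coordinate its own homogenizing variable $t_i$. In that model, the $P_*$ property passes to the homogenized map with a constant that depends on the ratios of the $t_i$. The result for solvable problems in [6] assumes that these ratios stay bounded along the trajectory, and the algorithm is treated under strict feasibility.

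We observe that the homogenizing variables can be eliminated. For unit weights, the $4n$ equations of the trajectory reduce, with $y_i=x_i/t_i$, to

$$f_i(y)+\frac{\theta}{4}\,y_i=\frac{\theta}{4y_i},\qquad t_i=\frac{2}{1+y_i}.$$

Thus the model contains a Tikhonov regularization, and keeping $t$ away from zero amounts to bounding $y$. The resulting proof has the following features.

- **(a)** It needs no $P_*$ constant for the homogenized map and no theory of homotopy trajectories. Beyond calculus, it uses only Brouwer's fixed point theorem.
- **(b)** One estimate gives the existence of the trajectory, its boundedness, and the boundedness of the iterates, for both solvable and strictly feasible $P_*(\kappa)$ problems.
- **(c)** It proves Theorems 4.2, 4.4 and 4.6 of [6] without the assumption on the ratios (Assumption 4.3 there).
- **(d)** It proves Theorem 4.7 of [6], with the line search and parameters specified in Section 4, and extends it to all solvable $P_*(\kappa)$ problems.

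The closest earlier work is that of Zhao and Li [7, 8]. They introduced a regularized central path, showed that for $P_*$ problems it is bounded exactly when a solution exists, and gave an algorithm that follows it. Our reduced equation is of their type, and the idea that regularization can replace strict feasibility for such paths is theirs. We use none of their theorems. Cummins, Santamaria and O'Donoghue [2] recently added a regularization term to a homogeneous model for quadratic cone programs, whereas here the term is already present. Our contribution is the reduction, which we have not found in the literature, and the short proof that it permits.

Statements and comparisons refer to the summary [6], which contains no proofs. Of the longer report [5] we have seen only the abstract. The summary does not spell out the map $\Psi$, the line search, or the relation between $\eta$ and $\gamma$, so we specify these below.

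## 2 Complementarity problems

Products, quotients and inequalities of vectors are componentwise. Thus $xs$ is a vector and $x^Ts$ is a number. We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm.

For a continuously differentiable $f:\Re^n_+\to\Re^n$, consider

$$\text{(CP)}\qquad \text{Find }(x,s)\ge0\quad\text{s.t.}\quad s=f(x),\quad xs=0.$$

A pair $(x,s)>0$ with $s=f(x)$ is *strictly feasible*. Since $f$ is continuous, this agrees with the asymptotic definition in [6].

**Definition 2.1** *Let $\kappa\ge0$. We call $f$ a $P_*(\kappa)$ function if, for all $x^1,x^2\in\Re^n_+$, the vector $\delta=(x^1-x^2)(f(x^1)-f(x^2))$ satisfies*

$$\sum_i\delta_i+4\kappa\sum_i\max\{\delta_i,0\}\ge0. \tag{1}$$

Note that a vector $\delta\le0$ satisfying (1) must vanish.

## 3 The homogeneous model and its reduction

Write $z=(x,t)$, $w=(s,u)$ and $y=x/t$. The model of [6] is

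$$\text{(HCP)}\qquad \text{Find }(z,w)\ge0\quad\text{s.t.}\quad w=\psi(z):=\begin{pmatrix}t\,f(y)\\-x\,f(y)\end{pmatrix},\quad zw=0.$$

As usual for such trajectories (see [4]), we set

$$\Psi(z,w):=(zw,\ w-\psi(z))\qquad\text{on}\qquad\Omega:=\{(z,w)\ge0:\ t>0\}.$$

This is the map linearized by the algorithm of [6]. It is continuous on $\Omega$ and continuously differentiable on $\Re^{4n}_{++}$.

A point of $\Omega$ with $\Psi>0$ is positive. A point of $\Omega$ with $\Psi=0$ solves (HCP), and then $(x/t,s/t)$ solves (CP), because $s/t=f(x/t)$ and $xs=0$.

For $p=(a,b,c,d)\in\Re^{4n}_{++}$ and $y\in\Re^n_{++}$, define

$$h(y)=h(y;p):=\frac{1}{(a+b)^2}\left(\frac{ad^2}{y}+(a-b)cd-bc^2y\right).$$

The component $h_i$ depends on $y$ only through $y_i$. It is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $\Re$.

**Lemma 3.1** *Let $\theta>0$ and $p\in\Re^{4n}_{++}$. The positive solutions of $\Psi(z,w)=\theta p$ correspond one-to-one to the positive solutions of*

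$$f(y)=\theta h(y) \tag{2}$$

*through the formulas*

$$t=\frac{a+b}{cy+d},\qquad x=ty,\qquad s=\frac{\theta a}{x},\qquad u=\frac{\theta b}{t}. \tag{3}$$

*Proof.* The system $\Psi(z,w)=\theta p$ reads

$$xs=\theta a,\qquad tu=\theta b,\qquad s-tf(y)=\theta c,\qquad u+xf(y)=\theta d.$$

Add $x$ times the third equation to $t$ times the fourth. Given the first two equations, the result is

$$cx+dt=a+b. \tag{4}$$

Since $t>0$, this may replace the fourth equation. With $x=ty$, the first two equations and (4) are exactly (3). The third equation then becomes

$$f(y)=\theta\,\frac{a-cx}{xt}=\theta\,\frac{(ad-bcy)(cy+d)}{(a+b)^2\,y}=\theta h(y).\qquad\blacksquare$$

**Lemma 3.2** *If $f$ is a $P_*(\kappa)$ function, then the Jacobian of $\Psi$ is nonsingular at every positive point.*

*Proof.* Let $(\Delta x,\Delta t,\Delta s,\Delta u)$ lie in its kernel. Put $v=(t\Delta x-x\Delta t)/t^2$ and $q=\nabla f(y)v$. Then

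$$\Delta s=f(y)\Delta t+tq=-\frac{s}{x}\Delta x,\qquad \Delta u=-f(y)\Delta x-xq=-\frac{u}{t}\Delta t.$$

Computing $\Delta x\Delta s+\Delta t\Delta u$ in both ways gives

$$t^2vq=-\frac{s}{x}(\Delta x)^2-\frac{u}{t}(\Delta t)^2\le0.$$

Apply (1) to $y+\varepsilon v$ and $y$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This shows that $vq$ satisfies (1), so $vq=0$. Hence $\Delta x=\Delta t=0$, and then $\Delta s=\Delta u=0$. $\blacksquare$

## 4 Main results

The following assumption holds under either Assumption 4.1 (solvability) or Assumption 4.5 (strict feasibility) of [6].

**Assumption 4.1** *The function $f$ is $P_*(\kappa)$, and there is an $\hat x\ge0$ with $\hat s:=f(\hat x)\ge0$ such that $\hat x^T\hat s=0$ or $\hat s>0$.*

**Lemma 4.2** *Suppose that Assumption 4.1 holds, and let $K\subset\Re^{4n}_{++}$ be nonempty and compact.*

**(i)** *There is a constant $R$ such that $y\le Re$ whenever $y>0$, $\theta\in(0,1]$, $p\in K$ and*

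$$(y-\hat x)\bigl(f(y)-\theta h(y;p)\bigr)\le0. \tag{5}$$

**(ii)** *There is a compact set $D\subset\Omega$ containing every positive $(z,w)$ such that $\Psi(z,w)\in\theta K$ for some $\theta\in(0,1]$.*

*Proof.* (i) Write $h_i(y_i)=A_i/y_i+B_i-C_iy_i$, where $A_i,C_i>0$. Since $\hat x_i\ge0$,

$$(y_i-\hat x_i)h_i(y_i)+y_i\le A_i+(y_i-\hat x_i)(B_i-C_iy_i)+y_i.$$

The right side is a concave quadratic in $y_i$. For $p\in K$, its coefficients are bounded and $C_i$ is bounded away from zero. So it is at most a constant $L>0$ independent of $i$, $y$ and $p$.

Put $\delta=(y-\hat x)(f(y)-\hat s)$ and $m_i=\theta L+\hat x_i\hat s_i>0$. By (5),

$$\delta_i\le\theta(L-y_i)-(y_i-\hat x_i)\hat s_i=m_i-(\theta+\hat s_i)y_i.$$

In particular $\max\{\delta_i,0\}\le m_i$. Substituting both bounds in (1) gives

$$\sum_i(\theta+\hat s_i)\,y_i\le(1+4\kappa)\bigl(nL\theta+\hat x^T\hat s\bigr). \tag{6}$$

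If $\hat x^T\hat s=0$, division by $\theta$ gives $e^Ty\le(1+4\kappa)nL$. If $\hat s>0$, we obtain $\hat s^Ty\le(1+4\kappa)(nL+\hat x^T\hat s)$. Either inequality bounds $y$.

(ii) By Lemma 3.1, $y=x/t$ satisfies (2), hence (5), and so $y\le Re$. By (3), $t$ is uniformly bounded away from zero. By (4), $z$ is bounded. Finally, $w=\psi(z)+\theta(c,d)$ is bounded because $f$ is continuous on $[0,R]^n$. Take $D$ to be the closure of the set of these points. $\blacksquare$

**Theorem 4.3** *Suppose that Assumption 4.1 holds, and let $p\in\Re^{4n}_{++}$.*

**(i)** *For each $\theta\in(0,1]$, the system $\Psi(z,w)=\theta p$ has exactly one positive solution. It is continuously differentiable in $\theta$, so these solutions form a trajectory.*

**(ii)** *The trajectory is bounded, and $t$ is bounded away from zero on it.*

**(iii)** *Every limit point $(x^*,t^*,s^*,u^*)$ of the trajectory as $\theta\to0$ solves (HCP) with $t^*>0$, and $(x^*/t^*,s^*/t^*)$ solves (CP).*

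*Proof.* Apply Lemma 4.2 with $K=\{p\}$.

(i) By Lemma 3.1, it suffices to prove existence and uniqueness for (2). We use a truncation argument that is standard for variational inequalities (see [3]). Choose $\rho>\max\{R,\hat x_1,\dots,\hat x_n\}$ and define

$$G_i(y):=\min\bigl\{\rho,\ h_i^{-1}(f_i(y)/\theta)\bigr\}.$$

The map $G$ is continuous and sends $[0,\rho]^n$ into $(0,\rho]^n$. Brouwer's theorem states that a continuous self-map of a nonempty compact convex set has a fixed point. Hence $G(y)=y$ for some $y>0$.

If $y_i<\rho$, then $f_i(y)=\theta h_i(y_i)$. If $y_i=\rho$, then $f_i(y)\le\theta h_i(y_i)$ and $y_i>\hat x_i$. Thus (5) holds, so $y\le Re<\rho e$. The second case therefore never occurs, and $y$ solves (2).

If $y'$ is another positive solution, then

$$\delta=(y-y')(f(y)-f(y'))=\theta(y-y')(h(y)-h(y'))\le0.$$

By (1), $\delta=0$. Since each $h_i$ is strictly decreasing, $y=y'$. Continuous differentiability in $\theta$ follows from uniqueness, Lemma 3.2 and the inverse function theorem.

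(ii), (iii) The trajectory lies in the compact set $D\subset\Omega$. By continuity, $\Psi$ vanishes at each of its limit points as $\theta\to0$. $\blacksquare$

By (ii), $t$ stays in a box $(\varepsilon,1/\varepsilon)^n$. Hence Assumption 4.3 of [6] holds automatically.

We now turn to the algorithm of [6], which is modeled on that of [1]. For a point $(z,w)$, put $r=w-\psi(z)$ and $\mu=z^Tw/2n$. Fix $\beta,\gamma,\eta\in(0,1)$ and let

$$\mathcal N:=\{(z,w)>0:\ \|zw-\mu e\|\le\beta\mu\}.$$

Start at any $(z^0,w^0)\in\mathcal N$ with $r^0>0$. The choice $z^0=e$, $w^0=2\|\psi(e)\|_\infty e$ of [6] qualifies unless $f(e)=0$, in which case $(e,0)$ already solves (CP).

At the iterate $(z,w)=(z^k,w^k)$, solve

$$\Delta w-\nabla\psi(z)\Delta z=-\eta r,\qquad z\Delta w+w\Delta z=\gamma\mu e-zw. \tag{7}$$

For $z(\alpha):=z+\alpha\Delta z>0$, set

$$g(\alpha):=\psi(z(\alpha))-\psi(z)-\alpha\nabla\psi(z)\Delta z,\qquad w(\alpha):=w+\alpha\Delta w+g(\alpha).$$

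The next iterate is $(z(\alpha_k),w(\alpha_k))$. Call $\alpha\in(0,1]$ *admissible* if $(z(\alpha),w(\alpha))\in\mathcal N$. We allow any line search with the following property, for a fixed $\sigma\in(0,1)$.

> **(LS)** The step $\alpha_k$ is admissible, and $\alpha_k\ge\sigma\alpha'$ whenever all steps in $(0,\alpha']$ are admissible.

For example, one may take the first admissible number among $1,\sigma,\sigma^2,\dots$.

We need two identities of the kind used in [1]. The first equation of (7) gives

$$r(\alpha):=w(\alpha)-\psi(z(\alpha))=(1-\alpha\eta)r. \tag{8}$$

Next, $z^T\psi(z)\equiv0$. Hence $z^Tw=z^Tr$ and, by differentiation, $z^T\nabla\psi(z)\Delta z=-\psi(z)^T\Delta z$. Summing the components of the second equation of (7) and using the first, we get

$$(\gamma-1)z^Tr=z^T\Delta w+w^T\Delta z=r^T\Delta z-\eta z^Tr.$$

Therefore

$$r^Tz(\alpha)=\bigl(1+\alpha(\eta+\gamma-1)\bigr)\,r^Tz. \tag{9}$$

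**Theorem 4.4** *Suppose that Assumption 4.1 holds, that $\eta=1-\gamma$, and that the line search obeys (LS).*

**(i)** *The algorithm is well defined, and the sequence $\{(z^k,w^k)\}$ is bounded.*

**(ii)** *Every limit point $(x^*,t^*,s^*,u^*)$ of the sequence solves (HCP) with $t^*>0$, and $(x^*/t^*,s^*/t^*)$ solves (CP).*

*Proof.* By Lemma 3.2, system (7) has a unique solution at each positive point, and this solution depends continuously on the point. By (8) and (9),

$$\mu(\alpha):=\frac{z(\alpha)^Tw(\alpha)}{2n}=\frac{z(\alpha)^Tr(\alpha)}{2n}=(1-\alpha\eta)\mu. \tag{10}$$

So, as long as the iterates are defined, $r^k=\theta_kr^0$ and $\mu^k=\theta_k\mu^0$, where $\theta_k=\prod_{j<k}(1-\alpha_j\eta)\in(0,1]$. Consequently,

$$\Psi(z^k,w^k)\in\theta_kK,\qquad K:=\{(v,r^0):\ \|v-\mu^0e\|\le\beta\mu^0\}.$$

The set $K$ is compact and lies in $\Re^{4n}_{++}$. By Lemma 4.2, all iterates lie in a compact set $D\subset\Omega$.

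Fix $\varepsilon\in(0,1]$. The iterates with $\theta_k\ge\varepsilon$ lie in

$$\{(z,w)\in D:\ \Psi(z,w)\in\theta K\text{ for some }\theta\in[\varepsilon,1]\},$$

which is a compact set of positive points. On this set the directions are bounded, so $z(\alpha)$ stays in a compact subset of $\Re^{2n}_{++}$ for uniformly small $\alpha$. Since $\nabla\psi$ is uniformly continuous on such subsets, $g(\alpha)=o(\alpha)$ uniformly. By (7) and (10),

$$z(\alpha)w(\alpha)-\mu(\alpha)e=(1-\alpha)(zw-\mu e)+o(\alpha).$$

At these iterates, therefore,

$$\|z(\alpha)w(\alpha)-\mu(\alpha)e\|\le\beta\mu(\alpha)-\alpha\beta\gamma\mu+o(\alpha),\qquad\mu\ge\varepsilon\mu^0.$$

Hence there is an $\alpha_\varepsilon\in(0,1]$, independent of $k$, such that the left side is less than $\beta\mu(\alpha)$ for all $\alpha\in(0,\alpha_\varepsilon]$. Since $\beta<1$ and $z(\alpha)>0$, this also forces $w(\alpha)>0$. All these steps are thus admissible.

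Taking $\varepsilon=\theta_k$ shows that iteration $k$ can be completed, which proves (i) by induction.

If $\theta_k\ge\varepsilon$ for all $k$, then (LS) gives $\theta_k\le(1-\sigma\alpha_\varepsilon\eta)^k\to0$, a contradiction. So the decreasing sequence $\theta_k$ tends to zero. Every limit point of the iterates then lies in $D\subset\Omega$ and satisfies $\Psi=0$. This proves (ii). $\blacksquare$

By (8) and (10), both $\|r\|$ and $z^Tw$ are multiplied by exactly $1-\alpha\eta$. An Armijo test on either quantity, or on a positive linear combination of them, is therefore passed automatically.

The summary [6] states only that $\eta,\gamma\in(0,1)$. The next result shows that its Theorem 4.7 has to be read with $\eta=1-\gamma$, whatever line search is intended.

**Proposition 4.5** *Fix $\eta,\gamma\in(0,1)$ with $\eta+\gamma\ne1$, and let $r^0>0$. For any steps $\alpha_k>0$ that keep the iterates positive, no limit point solves (HCP) with $t^*>0$.*

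*Proof.* By (8), $r^k=\theta_kr^0$ with $\theta_k=\prod_{j<k}(1-\alpha_j\eta)$. Each $\theta_k$ is positive because $\theta_k(r^0)^Tz^k=(z^k)^Tw^k>0$.

If $\sum\alpha_k<\infty$, then $\theta_k$ has a positive limit. Thus $w^*\ne\psi(z^*)$ at every limit point with $t^*>0$.

If $\sum\alpha_k=\infty$, then (9) gives

$$(r^0)^Tz^k=(r^0)^Tz^0\prod_{j<k}\bigl(1+\alpha_j(\eta+\gamma-1)\bigr).$$

This tends to $\infty$ if $\eta+\gamma>1$ and to $0$ if $\eta+\gamma<1$. So either there is no limit point, or $z^*=0$ at every limit point. $\blacksquare$

## 5 Concluding remarks

The homogeneous trajectory is a regularized central path of the original problem, written in the coordinates (3). The regularization supplies the term $\theta\sum_iy_i$ in (6), which is why solvability alone suffices.

We have not addressed iteration bounds or convergence for general $P_0$ functions. The elimination uses the coordinatewise structure of the orthant, and it would be of interest to find an analogue for other cones.
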